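\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generating Dirty Paper: The Capacity of\\ Model-Blind Watermarking under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

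\begin{abstract}
A watermark decoder usually sees a corrupted sample and does not know the distribution that produced it. We determine how much information can be embedded in this situation, for real-valued outputs, white Gaussian noise of known variance $\sigma^2$, and unlimited key and computation. A decoder is called blind if it must serve every rotated and translated copy of the model. For i.i.d.\ models with finite variance, the blind capacity at Wasserstein distortion $d$ has a single-letter form: it is the largest differential entropy of an auxiliary law, less a logarithmic penalty on the distance from that law to the model. For arbitrary models in dimension $T$, with second moment and distortion polynomially bounded, we prove converse and achievability bounds that match up to $o(T)$ nats and $O(1/T)$ in error probability. One decoder attains them for all models simultaneously. It achieves every rate below $\frac12\log(1+(\nu+d)^2/\sigma^2)$ on all models of entropy power at least $\nu^2$, in the information-spectrum sense. The case $\nu=0$ is Costa's dirty-paper rate. Among i.i.d.\ models at zero distortion, blindness costs nothing exactly when the model is an isotropic Gaussian. The converse rests on a kinematic inequality for non-convex sets.
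\end{abstract}

\section{Introduction}

A generative model can carry a message in the random choices that it makes while sampling. He, Liu, Wang, Mao and Bu \cite{he25} formalized this as \emph{distributional information embedding}. They showed that the best distortion-free rate is the entropy of the model $Q$. With $m$ messages and false-alarm level $\alpha$, they identified the optimal error as
\begin{equation}\label{eq:source}
\sum_x\Big(Q(x)-\frac{\alpha}{m}\Big)_+=\max_K\Big\{Q(K)-\frac{\alpha}{m}|K|\Big\}.
\end{equation}
The construction for \eqref{eq:source} was corrected in \cite{htn}, and stationary ergodic sources are treated in \cite{he26}.

The authors of \cite{he25} describe their problem as generating dirty paper, in contrast with writing on it \cite{costa}. Costa's theorem, however, concerns two obstacles that \eqref{eq:source} leaves out: the decoder does not know the dirt, and it reads through noise. Both arise in practice. The output law depends on a prompt that the decoder never sees, and the sample is altered before anyone inspects it. We ask what replaces the entropy and \eqref{eq:source} when both obstacles are present.

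Earlier work answers parts of this question. Classical results allow an arbitrary additive host \cite{cl,esz}, or preserve a known host law under attack \cite{wm}. Model-agnostic zero-bit detection without noise is analyzed in \cite{huang}, and robust distortion-free watermarks for black-box models are constructed in \cite{ypz}. For language models, \cite{arc,guo} obtain capacities by treating the token distribution as a channel state with a known law. The closest work is that of Jeon, Lee and Lim \cite{jll} on watermarking through a pretrained generator. In a memoryless vector Gaussian model, they remove a state-dependent mean by dirty-paper coding. In our setting the model need not be Gaussian or memoryless, and the optimal decoder is told nothing about it.

The contributions are as follows.
\begin{itemize}
\item \textbf{Capacity.} For i.i.d.\ real vector models with finite variance under white Gaussian noise, we find the blind capacity and prove a strong converse (Theorems~\ref{thm:conv} and~\ref{thm:ach}).
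\item \textbf{A Costa theorem and its limits.} Randomness in the model and permitted distortion add as \emph{amplitudes} in a universally achievable rate (Theorem~\ref{thm:costa}). For i.i.d.\ models at zero distortion, a blind decoder matches an informed one only in the isotropic Gaussian case (Theorem~\ref{thm:price}).
\item \textbf{One optimal decoder for non-i.i.d.\ models.} Under a polynomial bound on the second moment and the distortion, \eqref{eq:source} remains valid up to lower-order terms once $|K|$ is replaced by a geometric quantity. A decoder that knows nothing about the model then performs as well, to first order, as one that knows it up to a rigid motion (Theorems~\ref{thm:fconv} and~\ref{thm:fach}).
\end{itemize}

\section{Problem Formulation}

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $B_r$ is the closed Euclidean ball of radius $r$ about the origin of $\bbR^T$. Sums of sets are Minkowski sums.

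\paragraph{Embedding with a model-independent key}
A \emph{model} is a probability law $Q_T$ on $\bbR^T$, such as the law of an image given a prompt. We use the framework of \cite{he25}, except that the law of the side information may not adapt to the model.

\begin{definition}[Watermarking Scheme]\label{def:scheme}
A scheme consists of a key $\zeta$ with a fixed law on a standard Borel space, a measurable decoder $\gamma(y,\zeta)\in\{0\}\cup[m]$, and an encoder. Given a model $Q_T$ and a message $j\in[m]$, the encoder specifies a conditional law of the output $X\in\bbR^T$ given $\zeta$. The marginal law of $X$ must not depend on $j$.

The scheme is \emph{$d$-distorted} if $X$ can always be coupled with some $X^\circ\sim Q_T$ so that $\|X-X^\circ\|\le d\sqrt T$ almost surely.
\end{definition}

Distortion is thus the normalized $\infty$-Wasserstein distance between laws. For $d=0$, the output has law exactly $Q_T$. Neither $X$ nor $\zeta$ alone reveals anything about the message.

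\paragraph{Decoding through noise}
The decoder receives $Y=X+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$ is independent of $(X,\zeta)$ and $\sigma>0$ is known. The output $0$ means ``unwatermarked.'' The $j$-th error is
\[
\beta_j(Q_T)=\Pr\{\gamma(Y,\zeta)\ne j\}
\]
when message $j$ is embedded in $Q_T$. A scheme has \emph{level} $\alpha\in(0,1]$ if $\Pr\{\gamma(y,\zeta)\neq0\}\le\alpha$ for every fixed $y$. This is the worst-case false-alarm constraint of \cite{he25}.

\begin{definition}[Blind Error]
Let $gQ_T$ be the image of $Q_T$ under a rigid motion $g(x)=\rho x+\tau$, with $\rho\in O(T)$ and $\tau\in\bbR^T$. Define
\[
\beta^*(Q_T,m,\alpha,d)=\inf\ \sup_g\ \max_{j\in[m]}\ \beta_j(gQ_T),
\]
where the infimum is over $d$-distorted schemes of level $\alpha$.
\end{definition}

The scheme in this infimum may be designed for $Q_T$. Only the position and orientation of the model are withheld from the decoder. A lower bound on $\beta^*$ therefore applies to any decoder that must serve a class of models closed under rigid motions. The benchmark is a Euclidean analogue of competing with an oracle that knows a distribution up to relabeling \cite{os}.

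\begin{example}[Two extreme cases]
If $Q_T$ is a point mass, then $\tau$ is an arbitrary host signal and $d^2$ is the embedding power. This is writing on dirty paper. If $d=0$, the encoder adds nothing to the model and can only decide which sample to draw.
\end{example}

\section{Asymptotic Results}

Fix $\sigma$, $\alpha$ and $d$. Let $Q$ be a law on $\bbR^k$ with finite second moment. It may be discrete or singular. The i.i.d.\ model is $Q_T=Q^{\otimes\ell}$ with $T=k\ell$. Write
\[
\sD(P,Q)=\min_{U\sim P,\,X\sim Q}\Big(\tfrac1k\bbE\|U-X\|^2\Big)^{1/2}
\]
and define
\begin{multline}\label{eq:cap}
C(Q,d)=\sup_P\Big\{\frac{\sh(P)}{k}\\
-\frac12\log\Big[2\pi e\Big(\sigma^2+(\sD(P,Q)-d)_+^2\Big)\Big]\Big\}.
\end{multline}
The supremum is over laws $P$ on $\bbR^k$ with finite second moment and finite differential entropy $\sh(P)$.

\subsection{Converse Result}

\begin{theorem}[Strong Converse]\label{thm:conv}
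For the i.i.d.\ model, if $R>C(Q,d)$, then $\beta^*(Q_T,\lceil e^{TR}\rceil,\alpha,d)\to1$.
\end{theorem}

The proof is in Appendix~\ref{app:asym}. The unknown rotation mixes all $T$ coordinates, so the channel state is not memoryless and the Gelfand--Pinsker converse \cite{gp} does not give a single-letter bound. We deduce the theorem from the geometric converse in Section~\ref{sec:finite}.

\subsection{Achievability Result}

The \emph{universal decoder} is the key and decoder constructed in Section~\ref{sec:finite}. It depends only on $(T,\sigma,m,\alpha)$.

\begin{theorem}[Blind Capacity]\label{thm:ach}
For the i.i.d.\ model, if $0<R<C(Q,d)$, then $\beta^*(Q_T,\lceil e^{TR}\rceil,\alpha,d)\to0$, and the universal decoder attains vanishing error. Hence $C(Q,d)$ is the blind capacity.
\end{theorem}

In \cite{he25}, entropy is maximized over laws near $Q$ only when distortion is allowed. In \eqref{eq:cap} such a maximization appears even at $d=0$. One may think of the encoder as choosing a codeword from a more diffuse law $P$ and then transporting it to a sample of $Q$. The decoder does not know the transport, and counts it as extra noise.

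The same decoder has a simple guarantee without independence. For $\nu>0$, say that $(Q_T)$ has \emph{entropy power at least $\nu^2$} if the models have densities $q_T$ and, for every $\delta>0$,
\[
Q_T\big\{x:q_T(x)>(2\pi e\nu^2)^{-T/2}e^{\delta T}\big\}\to0 .
\]
By convention, every sequence has entropy power at least $0$.

\begin{theorem}[Generating Dirty Paper]\label{thm:costa}
For every sequence of models with entropy power at least $\nu^2$, the universal decoder and a $d$-distorted encoder attain vanishing error at every positive rate below
\begin{equation}\label{eq:costa}
\frac12\log\Big(1+\frac{(\nu+d)^2}{\sigma^2}\Big).
\end{equation}
For $Q=\mathcal N(\mu,\nu^2I)$, the capacity $C(Q,d)$ equals \eqref{eq:costa}.
\end{theorem}

Theorems~\ref{thm:ach} and~\ref{thm:costa} are proved in Appendix~\ref{app:asym}. At $\nu=0$, \eqref{eq:costa} is the dirty-paper rate \cite{costa,cl,esz}. At $d=0$, it says that any model of entropy power $\nu^2$ supports the rate of a Gaussian channel with input power $\nu^2$, with no change to its law and no knowledge of it at the decoder.

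An informed decoder can use a codebook drawn from $Q_T$ as its key. By the channel coding theorem, its distortion-free capacity in the i.i.d.\ case is $\sI(X_1;X_1+Z_1)/k$, where $X_1\sim Q$ and $Z_1\sim\mathcal N(0,\sigma^2I_k)$. Costa found that ignorance of the dirt is free. Ignorance of the model almost never is.

\begin{theorem}[Price of Blindness]\label{thm:price}
For $Q$ with finite second moment, $C(Q,0)\le\sI(X_1;X_1+Z_1)/k$. Equality holds if and only if $Q=\mathcal N(\mu,\nu^2I)$ for some $\mu$ and $\nu\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:price}.

\begin{example}[Unknown principal axes]
Let $Q$ be Gaussian with covariance eigenvalues $\nu_1^2,\dots,\nu_k^2$. Moving coordinate $i$ by $w_i$ in mean square raises its standard deviation to at most $\nu_i+w_i$, and a Gaussian attains this. Therefore
\[
C(Q,0)=\sup_{w_i>0}\frac1{2k}\sum_{i}\log\frac{(\nu_i+w_i)^2}{\sigma^2+\frac1k\sum_jw_j^2}.
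\]
By Jensen and Cauchy--Schwarz, this is at most $\frac12\log(1+\bar\nu^2/\sigma^2)$, where $\bar\nu$ is the mean of the $\nu_i$. If $\nu_1=\sigma$ and the other $\nu_i$ vanish, the blind capacity is at most $1/(2k^2)$. The informed capacity is $(\log2)/(2k)$, so the ratio is unbounded.
\end{example}

\begin{remark}[The noiseless limit]
Let $Q$ have finite support, and take $P$ to be the law of $X_1+wG$ with $G$ standard Gaussian. Then $kC(Q,0)\ge\sI(X_1;X_1+wG)-\frac k2\log(1+\sigma^2/w^2)$. Set $w=\sqrt\sigma$ and let $\sigma\to0$. Together with Theorem~\ref{thm:price}, this shows that $kC(Q,0)$ tends to the entropy of $Q$, the rate found in \cite{he25}.
\end{remark}

\section{Finite-Length Analysis}\label{sec:finite}

We now allow arbitrary dependence among the coordinates. The following quantity takes the place of cardinality.

\begin{definition}[Effective Size]
For compact $K\subset\bbR^T$, let
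\[
\sN(K)=\sup_{r\ge0}\frac{\Vol(K+B_r)}{\Vol\big(B_{\sqrt{r^2+T\sigma^2}}\big)}.
\]
For $L>0$, let
\[
\calE(Q_T,L,d)=\sup_{K\text{ compact}}\Big\{Q_T(K)-\frac{\sN(K+B_{d\sqrt T})}{L}\Big\}.
\]
\end{definition}

The empty set shows that $\calE\ge0$. Both quantities are invariant under rigid motions. For finite $K$ we have $\sN(K)\to|K|$ as $\sigma\to0$. For a finitely supported model, $\calE(Q_T,m/\alpha,0)$ therefore tends to \eqref{eq:source}.

\begin{theorem}[Finite-Length Converse]\label{thm:fconv}
For every $c\ge1$ there is $T_0(c)$ such that the following holds for $T\ge T_0(c)$. If $\bbE_{Q_T}\|X\|^2\le\sigma^2T^c$ and $d\le\sigma T^c$, then for all $m$ and $\alpha$,
\[
\beta^*(Q_T,m,\alpha,d)\ge\calE\Big(Q_T,\frac m\alpha e^{-T^{0.96}},d\Big)-\frac4T .
\]
\end{theorem}

To prove it, we bound the probability that a randomly placed copy of $K$ meets the set $A$ of outputs that decode to a given message. The decoder is arbitrary, so $A$ is arbitrary too. The main step is the following inequality.

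\begin{lemma}[Kinematic Inequality]\label{lem:kin}
Fix $c\ge1$ and let $T$ be large enough in terms of $c$. For all compact $A,K\subset B_{\sigma T^c}$ and Haar-distributed $\rho\in O(T)$,
\[
\bbE\Vol(A+\rho K)\le e^{T^{0.95}}\Vol(B_{\sigma\sqrt T})\,\sN(A)\,\sN(K).
\]
\end{lemma}

Balls whose radii have product $T\sigma^2$ give equality apart from the factor $e^{T^{0.95}}$. For convex sets, the left side is given by the classical rotation mean formula; see \cite{lt} for its high-dimensional behavior. That formula is unavailable for general sets.

The proof, in Appendix~\ref{app:kin}, works with the Wills functional. Its connection to Gaussian processes is due to Vitale \cite{vitale}, and Mourtada \cite{mourtada} proved a comparison theorem for it on non-convex sets. We also borrow an idea from Mourrat's work on spin glasses \cite{mourrat}: to obtain a Hamilton--Jacobi inequality, it is enough to prove concentration at a contact point.

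\emph{The universal decoder.} Rescale so that $\sigma=1$, and put
\[
\epsilon=T^{-0.4},\quad \calS=\Big\{\frac1T,\frac2T,\dots,1\Big\},\quad \theta=\frac{\alpha}{mT^2(1+\epsilon)^{T/2}}.
\]
\begin{itemize}
\item The key contains an independent Poisson process of balls for each $j\in[m]$ and $s\in\calS$. The centers have intensity $\theta(s/2\pi)^{T/2}e^{-Ts/2}$ in $\bbR^T$. The radii are i.i.d.\ with $\Pr\{r\ge x\}=e^{-sx^2/2}$. These balls carry the label $j$.
\item The decoder enlarges each radius $r$ to $\sqrt{(1+\epsilon)(r^2+T)}$. It outputs $j$ if $j$ is the only label of an enlarged ball containing $y$. If there is no such label, or more than one, it outputs $0$.
\end{itemize}
The encoder couples the model with the key so that, as often as possible, its output lies in a ball labeled $j$.

\begin{theorem}[One Decoder for All Models]\label{thm:fach}
For $T$ larger than an absolute constant, the universal decoder has level $\alpha$. For every model $Q_T$ and every $d\ge0$, it admits a $d$-distorted encoder with
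\[
\max_{j\in[m]}\beta_j(Q_T)\le\calE\Big(Q_T,\frac m\alpha e^{T^{0.6}},d\Big)+\frac3T .
\]
\end{theorem}

Theorems~\ref{thm:fconv} and~\ref{thm:fach} are proved in Appendix~\ref{app:finite}. Poisson codebooks for additive noise are studied in \cite{ab}, and coupling a model to a model-independent random region is the method of \cite{huang}. The two bounds differ by $o(T)$ in $\log m$ and by $O(1/T)$ in probability. Both depend on $m$ and $\alpha$ only through $m/\alpha$. To this order, a nat of payload and a nat of false-alarm protection cost the same, as they do in \eqref{eq:source}.

\section{Discussion and Future Works}

For a blind decoder under Gaussian noise, the value of a model is determined by how fast the neighborhoods of its likely sets grow. Entropy gives the lower bound \eqref{eq:costa}, and \eqref{eq:cap} gives the exact answer for i.i.d.\ models. Knowing the shape of the model gains the decoder nothing to first order unless it also knows something about its position or orientation.

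The results are information-theoretic. The key is infinite, the encoder uses the whole law $Q_T$, and the distortion guarantee concerns one output per key. We give no efficient algorithm, and we have not optimized the exponents $0.6$ and $0.96$. Adversarial attacks and token substitutions are not covered. The latter would call for an analogue of Lemma~\ref{lem:kin} in Hamming space, which we leave open.

\begin{thebibliography}{99}
\bibitem{he25} H. He, Y. Liu, Z. Wang, Y. Mao, and Y. Bu, ``Distributional information embedding: A framework for multi-bit watermarking,'' arXiv:2501.16558, 2025.
\bibitem{htn} Y.-S. Huang, C. Tian, and K. Narayanan, ``Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints,'' arXiv:2604.08759, 2026.
\bibitem{he26} H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu, ``Fundamental trade-offs in multi-bit watermarking of stochastic processes,'' arXiv:2605.08826, 2026.
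\bibitem{costa} M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{cl} A. S. Cohen and A. Lapidoth, ``The Gaussian watermarking game,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{esz} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{wm} Y. Wang and P. Moulin, ``Perfectly secure steganography: Capacity, error exponents, and code constructions,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{huang} B. Huang, H. Zhu, B. Zhu, K. Ramchandran, M. I. Jordan, J. D. Lee, and J. Jiao, ``Towards optimal statistical watermarking,'' arXiv:2312.07930, 2023.
\bibitem{ypz} A. Yossef, O. Patashnik, and O. Zamir, ``Distortion-free semantic watermarks for black-box generative models,'' arXiv:2611.23208, 2026.
\bibitem{arc} A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, and F. P. Calmon, ``ArcMark: Distortion-free multi-byte LLM watermark via optimal transport,'' arXiv:2602.07235, 2026.
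\bibitem{guo} S. Guo, T. Kann, T. Baluta, and M. R. Bloch, ``Covert multi-bit LLM watermarking: An information theory and coding approach,'' arXiv:2605.16709, 2026.
\bibitem{jll} J. Jeon, M. Lee, and S. H. Lim, ``On the information-theoretic limits of latent-space watermarking through pretrained generators,'' arXiv:2609.24377, 2026.
\bibitem{os} A. Orlitsky and A. T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Proc. NIPS}, 2015.
\bibitem{gp} S. I. Gelfand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
\bibitem{lt} M. Lotz and J. A. Tropp, ``Sharp phase transitions in Euclidean integral geometry,'' arXiv:2208.13919, 2022.
\bibitem{vitale} R. A. Vitale, ``The Wills functional and Gaussian processes,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{mourtada} J. Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.
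\bibitem{mourrat} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab. Math. Phys.}, vol. 2, 2021.
\bibitem{ab} V. Anantharam and F. Baccelli, ``Capacity and error exponents of stationary point processes under random additive displacements,'' \emph{Adv. Appl. Probab.}, vol. 47, 2015.
\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{villani} C. Villani, \emph{Topics in Optimal Transportation}. AMS, 2003.
\end{thebibliography}

\onecolumn
\appendix

Throughout, we rescale so that $\sigma=1$ and take $T$ large. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\frac{(2\pi e)^{T/2}}{3\sqrt T}\le\Vol(B_{\sqrt T})\le(2\pi e)^{T/2}.
\end{equation}
Appendices~\ref{app:asym} and~\ref{app:price} rely on Theorems~\ref{thm:fconv} and~\ref{thm:fach}. Those theorems are proved independently in Appendices~\ref{app:aux}--\ref{app:kin}.

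\subsection{Proof of Theorems \ref{thm:conv}, \ref{thm:ach} and \ref{thm:costa}}\label{app:asym}

Let $\Phi(w)=\sup\{\sh(P)/k:\sD(P,Q)\le w\}$. Then
\begin{equation}\label{eq:Phi}
C(Q,d)=\sup_{w\ge0}\Big\{\Phi(w+d)-\tfrac12\log\big(2\pi e(1+w^2)\big)\Big\}.
\end{equation}
Let $\nu_Q^2$ be the average variance of the coordinates of $Q$. Adding independent Gaussian noise gives the first inequality below, and the maximum entropy bound gives the second:
\begin{equation}\label{eq:Phibounds}
\tfrac12\log(2\pi ew^2)\le\Phi(w)\le\tfrac12\log\big(2\pi e(\nu_Q+w)^2\big).
\end{equation}
Hence $0\le C(Q,d)<\infty$. The function $\frac12\log(1+w^2)$ is $\frac12$-Lipschitz, so $C(Q,d+\delta)\le C(Q,d)+\delta/2$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
For $x\in(\bbR^k)^\ell$, let $\hat P_x$ be the empirical law of its $\ell$ blocks. Fix $\delta>0$. The set $K=\{x:\sD(\hat P_x,Q)\le\delta\}$ is compact. By the law of large numbers, the empirical law of a sample converges to $Q$ weakly and in second moment, hence in $\sD$. Thus $Q_T(K)\to1$.

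Every $u\in K+B_{w\sqrt T}$ satisfies $\sD(\hat P_u,Q)\le w+\delta$. Suppose that this set has positive volume. Let $U$ be uniform on it, and let $\bar P=\bbE\hat P_U$ be the average law of the blocks of $U$. Convexity of $\sD^2(\cdot,Q)$ gives $\sD(\bar P,Q)\le w+\delta$. Subadditivity and concavity of entropy give
\[
\log\Vol(K+B_{w\sqrt T})=\sh(U)\le\ell\,\sh(\bar P)\le T\Phi(w+\delta).
\]
By \eqref{eq:stirling} and \eqref{eq:Phi}, $\sN(K+B_{d\sqrt T})\le3\sqrt T\,e^{TC(Q,d+\delta)}$. Choose $\delta$ with $C(Q,d+\delta)<R$ and use this $K$ in Theorem~\ref{thm:fconv}, with $c=2$.
\end{proof}

For achievability we use the following consequence of Theorem~\ref{thm:fach}.
\begin{quote}
$(*)$ Suppose that for each sufficiently small $\delta>0$ there is $R'>R$ such that, for large $T$, every compact $K$ with $Q_T(K)\ge\delta$ has $\sN(K+B_{d\sqrt T})\ge e^{TR'}$. Then the universal decoder attains vanishing error at rate $R$.
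\end{quote}
Indeed, for large $T$ these sets give negative values in the supremum defining $\calE$, and all other sets give at most $\delta$. The error bound is uniform over rigid motions because $\calE$ is invariant.

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Choose $P$ for which the expression in \eqref{eq:cap} exceeds $R$, and put $w=(\sD(P,Q)-d)_++\delta$. Let $(U,X)$ consist of $\ell$ independent copies of an optimal coupling of $P$ and $Q$. With probability tending to one, $\|U-X\|\le(w+d)\sqrt T$ and the density of $U$, evaluated at $U$, is at most $e^{-T(\sh(P)/k-\delta)}$.

If $Q_T(K)\ge\delta$, these two events and $\{X\in K\}$ hold together with probability at least $\delta/2$. Consequently
\[
\Vol(K+B_{(w+d)\sqrt T})\ge\tfrac\delta2e^{T(\sh(P)/k-\delta)}.
\]
Take $r=w\sqrt T$ in the definition of $\sN$ and use \eqref{eq:stirling}. For small $\delta$, this verifies $(*)$.
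\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costa}]
For achievability we may assume $\nu+d>0$. Let $Q_T(K)\ge\delta$ and put $\nu'=\nu e^{-2\delta}$. If $\nu>0$, then for large $T$,
\[
\Vol(K)\ge\tfrac\delta2(2\pi e\nu^2)^{T/2}e^{-\delta T}\ge\Vol(B_{\nu'\sqrt T}).
\]
The Brunn--Minkowski inequality gives $\Vol(K+B_{(d+w)\sqrt T})\ge\Vol(B_{(\nu'+d+w)\sqrt T})$. This also holds for $\nu=0$, since $K$ is nonempty. With $w=1/(\nu'+d)$,
\[
\sN(K+B_{d\sqrt T})\ge\Big(\frac{(\nu'+d+w)^2}{1+w^2}\Big)^{T/2}=\big(1+(\nu'+d)^2\big)^{T/2},
\]
which verifies $(*)$.

For $Q=\mathcal N(\mu,\nu^2I)$, the upper bound in \eqref{eq:Phibounds} is attained by $\mathcal N(\mu,(\nu+w)^2I)$. Since $\sup_w(\nu+d+w)^2/(1+w^2)=1+(\nu+d)^2$, formula \eqref{eq:Phi} equals \eqref{eq:costa}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}\label{app:price}

\begin{proof}
All vectors in this proof lie in $\bbR^k$. Let $(U,X)$ be an optimal coupling of $P$ and $Q$, independent of $Z$. Put $Y=X+Z$, $V=U-X$ and $w=\sD(P,Q)$. Since $U-Y=V-Z$ has second moment $k(1+w^2)$,
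\begin{equation}\label{eq:chain}
\sh(U)-\tfrac k2\log\big(2\pi e(1+w^2)\big)\le\sh(U)-\sh(V-Z)\le\sh(U)-\sh(V-Z|Y)=\sI(U;Y)\le\sI(X;Y).
\end{equation}
This proves the inequality. Theorem~\ref{thm:costa} gives equality for isotropic Gaussians, including point masses.

Suppose now that equality holds and that $Q$ is not a point mass, so $C(Q,0)>0$. We first show that the supremum in \eqref{eq:cap} is attained. By \eqref{eq:Phibounds}, the upper limit of the objective as $\sD(P,Q)\to\infty$ is at most $0$. A maximizing sequence therefore has bounded second moments and a weakly convergent subsequence. Along it, $\sD(\cdot,Q)$ is lower semicontinuous. Entropy is upper semicontinuous, because first absolute moments converge and relative entropy with respect to the density proportional to $e^{-\|u\|}$ is lower semicontinuous. So the limit is a maximizer.

For this maximizer, every step in \eqref{eq:chain} is an equality. The first two show that $V-Z\sim\mathcal N(0,(1+w^2)I)$ and that it is independent of $Y$. The last gives $\sI(X;X+Z|U)=0$, so $X$ is a function of $U$. Let $\varphi$ be the characteristic function of $X$. Computing the joint characteristic function of $(V-Z,X+Z)$ in two ways gives
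\[
\bbE e^{i(a\cdot V+b\cdot X)}=\varphi(b)\exp\big(-w^2\|a\|^2/2-a\cdot b\big).
\]
If $w=0$, then $V=0$, and this identity fails for small $b\ne0$. Hence $w>0$. Replacing $a$ by $a-b/w^2$ shows that $V\sim\mathcal N(0,w^2I)$ is independent of $X'=X-V/w^2$.

Thus $U=X'+(1+w^{-2})V$ is an observation of $X'$ in nondegenerate Gaussian noise. The conditional law of $X'$ given $U$ has the same null sets as the law of $X'$. But $X'$ is a function of $U$, so it is constant. Therefore $X=X'+V/w^2$ is an isotropic Gaussian.
\end{proof}

\subsection{Two Auxiliary Lemmas}\label{app:aux}

For nonempty compact $K$ and $s>0$, define the scaled Wills functional
\[
\calW_K(s)=\Big(\frac{s}{2\pi}\Big)^{T/2}\int_{\bbR^T}e^{-s\dist(v,K)^2/2}\,dv .
\]

\begin{lemma}\label{lem:wills}
$\calW_K(s)$ is nondecreasing in $s$, and $s^{-T/2}\calW_K(s)$ is nonincreasing. Moreover,
\[
\frac{\sN(K)}{5\sqrt T}\le\max_{s\in\calS}e^{-Ts/2}\calW_K(s)\le\sup_{s>0}e^{-Ts/2}\calW_K(s)\le\sN(K).
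\]
\end{lemma}

\begin{proof}
We have $\calW_K(s)=\int\max_{x\in K}p_x$, where $p_x$ is the density of $\mathcal N(x,I/s)$. Decreasing $s$ convolves every $p_x$ with one probability density $q$, and $\max_x(p_x*q)\le(\max_xp_x)*q$. This proves the first claim. The second is immediate.

For the lower bound, fix $w\ge0$ and let $s=1/(1+w^2)$. Restricting the integral to $K+B_{w\sqrt T}$ gives
\[
e^{-Ts/2}\calW_K(s)\ge\Vol(K+B_{w\sqrt T})\big(2\pi e(1+w^2)\big)^{-T/2}.
\]
Rounding $s$ up to $\calS$ loses a factor of at most $\sqrt e$. Now use \eqref{eq:stirling} and $3\sqrt e<5$.

For the upper bound, write
\[
\calW_K(s)=\Big(\frac s{2\pi}\Big)^{T/2}\int_0^\infty\Vol(K+B_{\sqrt{Tz}})\,\frac{Ts}2e^{-Tsz/2}\,dz .
\]
The volume is at most $\sN(K)(\pi T(1+z))^{T/2}/(T/2)!$. The substitution $y=Ts(1+z)/2$ then bounds $e^{-Ts/2}\calW_K(s)$ by $\sN(K)\int_0^\infty y^{T/2}e^{-y}dy/(T/2)!=\sN(K)$.
\end{proof}

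\begin{lemma}\label{lem:noise}
Let $\epsilon=T^{-0.4}$. For every $a\in\bbR^T$, with probability at least $1-1/T$,
\[
\|a+Z\|^2\le(1+\epsilon)(\|a\|^2+T)\qquad\text{and}\qquad\|Z\|^2\ge(1-\epsilon)T.
\]
\end{lemma}

\begin{proof}
Write $a\cdot Z=\|a\|\xi$ with $\xi$ standard normal. Then $2a\cdot Z\le\epsilon\|a\|^2+\xi^2/\epsilon$. Both claims hold when $\xi^2\le\epsilon^2T/2$ and $|\|Z\|^2-T|\le\epsilon T/2$. These conditions fail with probability $e^{-\Omega(T^{0.2})}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:fconv} and \ref{thm:fach}}\label{app:finite}

\paragraph{Converse}
\begin{proof}[Proof of Theorem~\ref{thm:fconv}]
Fix a scheme and a compact set $K$. Replace $K$ by its intersection with the ball of radius $T^{(c+1)/2}$. By Markov's inequality this lowers $Q_T(K)$ by at most $1/T$, and it does not increase $\sN(K+B_{d\sqrt T})$. Put $K^+=K+B_{d\sqrt T}$, $r_0=T^{c+1}$ and $r_1=2Tr_0$, so that $K^+\subset B_{r_0}$.

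For each message $j$ and key value $\zeta$, define
\[
\calD_{j,\zeta}=\{y\in B_{r_1+2r_0}:\gamma(y,\zeta)=j\},\qquad
A_{j,\zeta}=\big\{x\in B_{r_1+r_0}:\Pr\nolimits_Z\{x+Z\in\calD_{j,\zeta}\}\ge2/T\big\}.
\]
The set $A_{j,\zeta}$ is compact because Gaussian smoothing is continuous. Integrating the false-alarm constraint over $y$ gives
\begin{equation}\label{eq:fa}
\sum_{j}\bbE_\zeta\Vol(\calD_{j,\zeta})\le\alpha\Vol(B_{r_1+2r_0})\le e\alpha\Vol(B_{r_1}).
\end{equation}

Next we bound $\sN(A)$ in terms of $\Vol(\calD)$, omitting the subscripts. Let $v\in A+B_r$ and choose $x\in A$ with $\|x-v\|\le r$. Apply Lemma~\ref{lem:noise} with $a=x-v$. With probability at least $1/T$, the point $x+Z$ lies in $\calD\cap(v+B_{\sqrt{(1+\epsilon)(r^2+T)}})$ and the noise density at $Z$ is at most $(2\pi e)^{-T/2}e^{\epsilon T/2}$. So this intersection has volume at least $T^{-1}(2\pi e)^{T/2}e^{-\epsilon T/2}$. Integrating over $v$,
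\[
\Vol(A+B_r)\,T^{-1}(2\pi e)^{T/2}e^{-\epsilon T/2}\le\Vol(\calD)\,(1+\epsilon)^{T/2}\Vol(B_{\sqrt{r^2+T}}).
\]
This holds for all $r$, so by \eqref{eq:stirling},
\begin{equation}\label{eq:NA}
\Vol(B_{\sqrt T})\,\sN(A)\le Te^{\epsilon T}\Vol(\calD).
\end{equation}

Let $g(x)=\rho x+\tau$ with $\tau\in B_{r_1}$. Under the model $gQ_T$, the distortion constraint puts the output in $gK^+\subset B_{r_1+r_0}$ with probability at least $Q_T(K)$. An output in $B_{r_1+r_0}\setminus A_{j,\zeta}$ is decoded as $j$ with probability at most $2/T+\Pr\{\|Z\|>r_0\}\le3/T$. Hence
\begin{equation}\label{eq:hit}
\beta_j(gQ_T)\ge Q_T(K)-\frac3T-\Pr\nolimits_\zeta\{gK^+\cap A_{j,\zeta}\ne\emptyset\}.
\end{equation}
The intersection is nonempty exactly when $\tau\in A_{j,\zeta}-\rho K^+$. Average the last term over independent uniform $j\in[m]$, uniform $\tau\in B_{r_1}$ and Haar $\rho$. Since $-\rho$ is also Haar, Lemma~\ref{lem:kin} (with $c+3$ in place of $c$), \eqref{eq:NA} and \eqref{eq:fa} bound this average by
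\[
\frac{e^{T^{0.95}}\,Te^{\epsilon T}\,\sN(K^+)}{m\Vol(B_{r_1})}\sum_j\bbE_\zeta\Vol(\calD_{j,\zeta})\le\frac\alpha me^{T^{0.96}}\sN(K^+).
\]
For some pair $(j,g)$, the last term of \eqref{eq:hit} is at most its average. Accounting for the initial loss of $1/T$ and taking the supremum over $K$ finishes the proof.
\end{proof}

\paragraph{Achievability}
We use Strassen's theorem \cite{strassen}, \cite[Thm.~1.27]{villani}. Let $\mu_1,\mu_2$ be probability laws on Polish spaces, and let $\mathcal R$ be a closed subset of their product. Then some coupling assigns to the complement of $\mathcal R$ the probability
\[
\sup_{K\text{ closed}}\big[\mu_1(K)-\mu_2\{y:(x,y)\in\mathcal R\text{ for some }x\in K\}\big].
\]

\begin{proof}[Proof of Theorem~\ref{thm:fach}]
An enlarged ball with center $y+v$ contains $y$ exactly when $r^2\ge\|v\|^2/(1+\epsilon)-T$. The expected number of enlarged balls with label $j$ that contain a fixed $y$ is therefore at most
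\begin{equation}\label{eq:cover}
\sum_{s\in\calS}\theta\Big(\frac s{2\pi}\Big)^{T/2}e^{-Ts/2}\int\exp\Big(-\frac{s\|v\|^2}{2(1+\epsilon)}+\frac{sT}2\Big)dv=T\theta(1+\epsilon)^{T/2}=\frac{\alpha}{mT}.
\end{equation}
In particular, the decoder has level $\alpha$.

Let $\Xi_j$ be the union of the original balls with label $j$. The number of these balls that meet a nonempty compact set $K^+$ is Poisson, with mean
\[
n(K^+)=\theta\sum_{s\in\calS}e^{-Ts/2}\calW_{K^+}(s)\ge\frac{\theta\,\sN(K^+)}{5\sqrt T}
\]
by Lemma~\ref{lem:wills}. The mean is finite, so $\Xi_j$ is almost surely closed.

The closed subsets of $\bbR^T$ form a compact metrizable space in the Fell topology, and the relation $\{(x,F):\dist(x,F)\le d\sqrt T\}$ is closed. Strassen's theorem couples $X^\circ\sim Q_T$ with $\Xi_j$ so that
\[
\Pr\{\dist(X^\circ,\Xi_j)>d\sqrt T\}\le\sup_{K\text{ compact}}\big[Q_T(K)-1+e^{-n(K^+)}\big],\qquad K^+=K+B_{d\sqrt T}.
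\]
Here we passed from closed to compact sets by intersecting with large balls. If $n(K^+)\ge\log T$, the bracket is at most $1/T$. Otherwise,
\[
1-e^{-n(K^+)}\ge\frac{n(K^+)}{1+\log T}\ge\frac\alpha me^{-T^{0.6}}\sN(K^+),
\]
because $(1+\epsilon)^{T/2}\le e^{T^{0.6}/2}$. So the supremum is at most $\calE(Q_T,\frac m\alpha e^{T^{0.6}},d)+1/T$.

Given the key, the encoder draws $X^\circ$ from its conditional law given $\Xi_j$. If $\dist(X^\circ,\Xi_j)\le d\sqrt T$, it outputs the nearest point of $\Xi_j$, breaking ties lexicographically. Otherwise it outputs $X^\circ$. This encoder is $d$-distorted. The sets $\Xi_j$ have a common law and we use the same coupling for each, so the law of $X$ does not depend on $j$.

If $X\in\Xi_j$, choose a ball with label $j$ that contains $X$. By Lemma~\ref{lem:noise}, $Y$ lies in its enlargement except with probability $1/T$. The balls with other labels are independent of $Y$. By \eqref{eq:cover}, their enlargements contain $Y$ with probability at most $1/T$. Adding the three failure probabilities proves the theorem.
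\end{proof}

\subsection{Proof of Lemma \ref{lem:kin}}\label{app:kin}

We define a function of a positive definite $2\times2$ matrix. On diagonal matrices it is controlled by $\sN(A)\sN(K)$, and near a rank-one matrix it controls $\bbE\Vol(A+\rho K)$. Invariance under translations and rotations gives a differential inequality, and a maximum principle then links the two regimes. Constants in $O(\cdot)$ depend only on $c$.

\paragraph{Setup}
We may assume that $A$ and $K$ are nonempty. Let $A'\subset A$ and $K'\subset K$ be maximal $1$-separated subsets. A volume comparison gives $\log(|A'||K'|)=O(T\log T)$. Put
\[
\kappa=T^{1/9},\qquad\eta=1/\kappa,\qquad\Lambda=\begin{pmatrix}u&t\\t&s\end{pmatrix}\succ0 .
\]
For $(v_1,v_2,\rho)\in\bbR^T\times\bbR^T\times O(T)$ and $(x,y)\in A'\times K'$, let $E$ be the $T\times2$ matrix with columns $E_1=v_1-x$ and $E_2=\rho(v_2-y)$. Define
\[
\Gamma=\frac{E^\top E}T,\qquad H=-\frac T2\tr(\Lambda\Gamma),\qquad\Psi=\Big(\sum_{x,y}e^{\kappa H}\Big)^{1/\kappa},\qquad\calZ(\Lambda)=\int\Psi\,dv_1\,dv_2\,d\rho,
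\]
where $d\rho$ is the Haar probability measure, and set
\[
f(\Lambda)=\frac2T\log\calZ(\Lambda)+\log\det\Lambda-2\log2\pi .
\]
Each $e^H$ integrates to $(2\pi)^T(\det\Lambda)^{-T/2}$, and $\max e^H\le\Psi\le\sum e^H$. Hence $0\le f\le\frac2T\log(|A'||K'|)$. The function $\Psi$ is smooth, and it and its derivatives have Gaussian decay in $(v_1,v_2)$, locally uniformly in $\Lambda$. This justifies the differentiations below.

Let $\langle\cdot\rangle$ denote the average over $(x,y)$ with weights proportional to $e^{\kappa H}$. The symbols $E',\Gamma',H'$ refer to an independent second draw with the same $(v_1,v_2,\rho)$, and $\Delta=E-E'$. Let $\bbE_\Lambda$ be the expectation over $(v_1,v_2,\rho)$ with density $\Psi/\calZ$. Put
\[
G=\bbE_\Lambda\langle\Gamma\rangle\succeq0,\qquad\chi=\Lambda^{-1}-G,\qquad\omega^2=\bbE_\Lambda\langle\|\Gamma-G\|_F^2\rangle .
\]
The derivative of $f$ in a symmetric direction $D$ is $\tr(D\chi)$. With $F=\tr(D\Gamma)$, the second derivative of $\log\calZ$ in that direction is
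\begin{equation}\label{eq:hess}
\frac{T^2}4\Big[\operatorname{Var}_\Lambda\langle F\rangle+\kappa\,\bbE_\Lambda\big\langle(F-\langle F\rangle)^2\big\rangle\Big]\ge\frac{T^2}4\,\bbE_\Lambda\Big\langle\big(\tr D(\Gamma-G)\big)^2\Big\rangle .
\end{equation}

\paragraph{A differential inequality}
Let $\partial$ denote differentiation along a flow that preserves $dv_1dv_2d\rho$. We have $\partial\Psi=\Psi\langle\partial H\rangle$. Differentiating again and using $\int\partial^2\Psi=0$ gives
\begin{equation}\label{eq:stein}
\bbE_\Lambda\Big\langle\partial^2H+(\partial H)^2+\frac{\kappa-1}2(\partial H-\partial H')^2\Big\rangle=0 .
\end{equation}

First fix $a\in\bbR^2$, and translate $(v_1,v_2)$ with velocity $(a_1e_i,\,a_2\rho^\top e_i)$, where $e_i$ is a coordinate vector. Then $\partial H=-e_i^\top E\Lambda a$ and $\partial^2H=-a^\top\Lambda a$. Sum \eqref{eq:stein} over $i$. Since $a$ is arbitrary and $\Lambda$ is invertible,
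\begin{equation}\label{eq:trans}
\chi=\frac{\kappa-1}{2T}\,\bbE_\Lambda\langle\Delta^\top\Delta\rangle\succeq0 .
\end{equation}

Next suppose $t>0$, and use the flow $\rho\mapsto e^{zS_{ij}}\rho$ with $S_{ij}=e_ie_j^\top-e_je_i^\top$. Then $\partial H=-tE_1^\top S_{ij}E_2$ and $\partial^2H=-tE_1^\top S_{ij}^2E_2$. Write $p\wedge q=(p_iq_j-p_jq_i)_{i<j}$, so that
\[
(p\wedge q)\cdot(p'\wedge q')=(p\cdot p')(q\cdot q')-(p\cdot q')(q\cdot p').
\]
Sum \eqref{eq:stein} over $i<j$, use $\sum_{i<j}S_{ij}^2=-(T-1)I$, and divide by $tT^2$. This gives
\begin{equation}\label{eq:rot}
0=\Big(1-\frac1T\Big)G_{12}+t\,\bbE_\Lambda\langle\det\Gamma\rangle+\frac{t(\kappa-1)}{2T^2}\,\bbE_\Lambda\big\langle\|E_1\wedge E_2-E_1'\wedge E_2'\|^2\big\rangle .
\end{equation}

We compare the last term with \eqref{eq:trans}. Let $\bar E=(E+E')/2$. The difference of wedge products equals $\bar E_1\wedge\Delta_2+\Delta_1\wedge\bar E_2$, and its squared norm is
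\[
\tr\big(\adj(\bar E^\top\bar E)\,\Delta^\top\Delta\big)+2(\bar E_1\cdot\Delta_1)(\bar E_2\cdot\Delta_2)-(\bar E_1\cdot\Delta_2)^2-(\bar E_2\cdot\Delta_1)^2 .
\]
On symmetric $2\times2$ matrices, the adjugate is linear and preserves the semidefinite order. Also $\bar E^\top\bar E\preceq\frac T2(\Gamma+\Gamma')$ and $\bar E_i\cdot\Delta_i=\frac T2(\Gamma_{ii}-\Gamma'_{ii})$. Therefore
\[
\|E_1\wedge E_2-E_1'\wedge E_2'\|^2\le T\tr\Big(\adj\Big(\frac{\Gamma+\Gamma'}2\Big)\Delta^\top\Delta\Big)+\frac{T^2}4\|\Gamma-\Gamma'\|_F^2 .
\]
The expectation of the second term is at most $T^2\omega^2$. In the first term, replace $(\Gamma+\Gamma')/2$ by $G$. Since $\|\Delta^\top\Delta\|_F\le2T(\tr\Gamma+\tr\Gamma')$, Cauchy--Schwarz shows that this changes the expectation by $O(T^2\omega(\omega+\tr G))$. Moreover, $\bbE_\Lambda\langle\det\Gamma\rangle\le\det G+\omega^2$, because the determinant is a quadratic form. Substituting these bounds and \eqref{eq:trans} into \eqref{eq:rot} yields
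\[
0\le G_{12}+t\big[\det G+\tr(\adj(G)\chi)\big]+\frac{\tr G}T+O\big(t\kappa\omega(\omega+\tr G)\big).
\]
As $G+\chi=\Lambda^{-1}$, the bracket equals $1/\det\Lambda-\det\chi$, and $G_{12}=-t/\det\Lambda-\chi_{12}$. We conclude that, whenever $t>0$,
\begin{equation}\label{eq:HJ}
\chi_{12}+t\det\chi\le\frac{\tr G}T+O\big(t\kappa\omega(\omega+\tr G)\big).
\end{equation}

\paragraph{A maximum principle}
For $z\ge0$, let $b_0(z)=2z/(1+\sqrt{1+4z^2})$. This function is smooth and increasing, takes values in $[0,1)$, and satisfies $b_0=z(1-b_0^2)$. On the domain $\{\Lambda\succ0,\ t\ge0\}$, define
\[
J(\Lambda)=f(\Lambda)+\eta\log\det\Lambda-\tr\Lambda+2\int_0^tb,\qquad\text{where }\ b(t)=b_0\Big(\frac t{1+\eta}\Big)-\eta .
\]
Since $b\le1-\eta$ and $2t\le\tr\Lambda$, we have $J\le\sup f+\eta(\log\det\Lambda-\tr\Lambda)$. The right side tends to $-\infty$ when an eigenvalue of $\Lambda$ tends to $0$ or $\infty$. So $J$ attains its maximum. We claim that every maximizer has $t=0$.

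Suppose that a maximizer has $t>0$, and write $b=b(t)$. The first-order condition is
\begin{equation}\label{eq:foc}
\chi+\eta\Lambda^{-1}=\begin{pmatrix}1&-b\\-b&1\end{pmatrix}.
\end{equation}
Because $\chi\succeq0$, it follows that $\tr G\le\tr\Lambda^{-1}\le2\kappa$. The Hessian of $J$ is negative semidefinite at the maximizer, and $b'\ge0$. With \eqref{eq:hess}, this gives
\[
\frac T2\,\bbE_\Lambda\Big\langle\big(\tr D(\Gamma-G)\big)^2\Big\rangle\le(1+\eta)\tr(\Lambda^{-1}D\Lambda^{-1}D)\le8\kappa^2\|D\|_F^2 .
\]
Summing over an orthonormal basis of the symmetric matrices gives $\omega=O(\kappa/\sqrt T)$. Thus \eqref{eq:HJ} becomes
\begin{equation}\label{eq:upper}
\chi_{12}+t\det\chi\le O\big((1+t)\kappa^3/\sqrt T\big)=O\big((1+t)T^{-1/6}\big).
\end{equation}

For a lower bound, note that $I-\Lambda\chi=\Lambda G$ has nonnegative determinant. Hence $\tr(\Lambda\chi)\le1+\det\Lambda\det\chi$. Taking determinants in \eqref{eq:foc},
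\[
1-b^2=\det\chi+\frac{\eta\tr(\Lambda\chi)+\eta^2}{\det\Lambda}\le(1+\eta)\Big(\det\chi+\frac\eta{\det\Lambda}\Big).
\]
The off-diagonal entry of \eqref{eq:foc} reads $\chi_{12}=-b+\eta t/\det\Lambda$. With $z=t/(1+\eta)$, we obtain
\[
\chi_{12}+t\det\chi\ge-b+z(1-b^2)=\eta\big(\sqrt{1+4z^2}-\eta z\big)\ge\tfrac12(1+t)T^{-1/9}.
\]
For large $T$ this contradicts \eqref{eq:upper}, whatever the value of $t$. The claim follows.

\paragraph{The diagonal case}
At $t=0$, the bound $\Psi\le(|A'||K'|)^{1/\kappa}\max e^H$ separates the two variables:
\[
J(\Lambda)\le\Big[\tfrac2T\log\calW_A(u)-u+\eta\log u\Big]+\Big[\tfrac2T\log\calW_K(s)-s+\eta\log s\Big]+O(\eta\log T).
\]
For $u\le1$, the first bracket is at most $\frac2T\log\sN(A)$ by Lemma~\ref{lem:wills}. For $u>1$, that lemma gives $\calW_A(u)\le(eu)^{T/2}\sN(A)$. The bracket then exceeds $\frac2T\log\sN(A)$ by at most $(1+\eta)\log u-u+1\le\eta^2$. The same argument applies to $K$. By the maximum principle,
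\begin{equation}\label{eq:Jmax}
J(\Lambda)\le\tfrac2T\log\big(\sN(A)\sN(K)\big)+O(\eta\log T)\qquad\text{for all }\Lambda\succ0\text{ with }t\ge0 .
\end{equation}

\paragraph{The nearly singular case}
Let $\lambda=T^{1/18}$ and $\mu=T^{-2c-1}$. Take $u=s=\lambda+\mu$ and $t=\lambda-\mu$, so that $\det\Lambda=4\lambda\mu$. In the variables $p=v_1+\rho v_2$ and $q=v_1-\rho v_2$, we have $dv_1dv_2=2^{-T}dp\,dq$ and
\[
H=-\frac\lambda2\|p-x-\rho y\|^2-\frac\mu2\|q-x+\rho y\|^2\ge-\frac\lambda2\|p-x-\rho y\|^2-\frac\mu2\big(\|q\|+2T^c\big)^2 .
\]
Under $\mathcal N(0,I/\mu)$, the mean of $\|q\|$ is at most $\sqrt{T/\mu}$. Jensen's inequality therefore gives
\[
\Big(\frac\mu{2\pi}\Big)^{T/2}\int e^{-\mu(\|q\|+2T^c)^2/2}dq\ge e^{-4}.
\]
Every point of $A+\rho K$ is within distance $2$ of $A'+\rho K'$. Using $\Psi\ge\max e^H$, we get
\begin{equation}\label{eq:flow}
e^{Tf(\Lambda)/2}\ge e^{-4-2\lambda}\Big(\frac\lambda{2\pi}\Big)^{T/2}\,\bbE\Vol(A+\rho K),
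\end{equation}
where the expectation is over Haar $\rho$.

It remains to evaluate the other terms of $J$. With $S=\sqrt{1+4z^2}\in[2z,1+2z]$, direct integration gives
\[
2\int_0^z(1-b_0)=2z-S+1+\log\frac{1+S}2\le1+\log(1+z).
\]
Taking $z=t/(1+\eta)\le\lambda$,
\[
\tr\Lambda-2\int_0^tb=4\mu+2\eta t+2(1+\eta)\int_0^z(1-b_0)\le1+\log\lambda+O(T^{-1/18}).
\]
Also $\eta|\log\det\Lambda|=O(\eta\log T)$. So \eqref{eq:Jmax} gives
\[
f(\Lambda)\le\tfrac2T\log\big(\sN(A)\sN(K)\big)+1+\log\lambda+O(T^{-1/18}).
\]
Combining this with \eqref{eq:flow},
\[
\bbE\Vol(A+\rho K)\le e^{O(T^{17/18})}(2\pi e)^{T/2}\,\sN(A)\,\sN(K).
\]
Since $17/18<0.95$, the lemma follows from \eqref{eq:stirling}.\qed

\end{document}
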